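\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\ball}{\mathbb{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\title{From over-approximations to convergent under-approximations of robust reachable sets, under Lie bracket conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study under-approximations of the robust reachable set of a control system, the set of states that can be reached exactly for every disturbance signal. The systems are smooth, and affine in controls and disturbances. We assume that, for each constant disturbance, the strong accessibility rank condition holds with brackets of length at most $s$, and that the bracket filtration does not depend on this disturbance. The second condition is automatic if $s\le2$ or if there is no disturbance.

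We show that under-approximation then reduces to over-approximation. If the control is quantified universally during a final time of order $\delta^{1/s}$, any over-approximation with small tolerance $\delta$ of the resulting set is an under-approximation of the robust reachable set. The volume between the under and over-approximations, integrated over a bounded horizon, is bounded by a positive power of $\delta$. This holds for any compact initial set, even if the disturbances are unmatched or stronger than the controls. If disturbances are absent or can be cancelled with a margin, the bound is $O(\delta^{1/s})$. This order is optimal, over compact initial sets, for methods that know the trajectories within $\delta$. The results extend to Euler-type discrete-time systems whose step is at most a small multiple of $\delta$, with constants independent of the number of steps.
\end{abstract}

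\section{Introduction}

An over-approximation of a reachable set can prove that a system is safe. To prove that some state is actually reached, or to know how much an over-approximation has lost, one needs an under-approximation. When controls compete with disturbances, the relevant object is the robust reachable set. It is defined by an AE proposition, in which universal quantifiers come before existential ones: for every disturbance, there is a control that leads exactly to the given state.

Goubault and Putot \cite{GP20,GP21} under-approximate such sets by mean-value and Taylor extensions. In \cite{GP21} they give two algorithms for discrete-time systems. The first one propagates an inner box, and stops when this box becomes empty. The second one differentiates the iterated map, which has new arguments at each step if the system has inputs. Neither comes with a bound on the part of the reachable set that it misses. This leaves a basic question: can under-approximations of robust reachable sets be made as precise as desired, using only the approximate information from which over-approximations are computed?

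There are two obstacles. First, an exact equality must be deduced from approximate data, although there may be fewer controls than states and the initial set may be a point. Second, the universal quantifier amplifies errors. A hole of width $\delta$ is invisible at precision $\delta$, but the disturbance can move it over a large region, and this whole region is then lost.

We answer the question positively under two conditions on Lie brackets, (A1) and (A2) below. The method is to hand the control over to the adversary for a short final time, and to over-approximate the resulting set.

\subsubsection*{Contents and contributions}

Section~\ref{sec:back} gives the setting and the assumptions, which apply to all our theorems.
\begin{itemize}
\item Section~\ref{sec:sound} proves that this change of quantifiers, over a time of order $\delta^{1/s}$, absorbs every error of size $\delta$ (Theorem~\ref{thm:sound}).
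\item Section~\ref{sec:prec} contains our main result: the volume lost in the process, integrated over time, is bounded by a power of $\delta$ (Theorem~\ref{thm:main}). If the control can cancel the disturbance with a margin, the loss is $O(\delta^{1/s})$. In that case, the image of an over-approximation under one fixed input is already an under-approximation (Theorem~\ref{thm:sharp}).
\item Section~\ref{sec:disc} derives an algorithm based on finitely many simulations, and proves the same bounds for discrete-time systems with a small step (Theorem~\ref{thm:disc}).
\item Section~\ref{sec:ex} shows that the exponent $1/s$ is optimal over compact initial sets, and that neither the integration over time nor (A2) can be dropped.
\end{itemize}

\subsubsection*{Related work}

The closest work is that on AE extensions \cite{GP20,GP21}. It has since been extended to arbitrary alternations of quantifiers \cite{GP23} and combined with pavings \cite{GHP26}. These two extensions quantify over finitely many parameters, not over signals. Interval methods for images of functions \cite{GJ10,MGKP13} need a Jacobian of full rank on each box that they certify. The method of \cite{KA20} shrinks an over-approximation with the help of an enclosure of the boundary.

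Convergent under-approximations are known for classes of linear systems \cite{SL21}. For polynomial systems, \cite{XFZ18} proves convergence in measure to the interior of a backward reachable set. That set is defined by universal quantifiers and inequalities only, so no equation has to be solved. Relaxing equalities by a tolerance is the basis of $\delta$-decision procedures \cite{GAC12}, and Theorem~\ref{thm:sound} turns such relaxed answers into exact ones. We know of no earlier convergence rate for under-approximations of robust reachable sets of non-linear systems with fewer controls than states.

Our tools come from geometric control. We use accessibility theory \cite{SJ72,Kre74}, the Chen--Fliess expansion \cite{Che57,Fli81} and free nilpotent groups as in \cite{Sus87}. Our distances are of the type introduced in \cite{NSW85}. Lemma~\ref{lem:univ} is a nilpotent version of the universal non-singular inputs of \cite{Son92,Cor94}, and we lift paths as in \cite{Sus93}. The passage from holes at all scales to a power bound on a volume is classical, see for instance \cite{Buc99}. Perimeter bounds are known for reachable sets of fully actuated systems \cite{CC06}, and cone and density properties for semigroup-invariant subsets of Carnot groups \cite{BLD21}. These results involve no adversary. A robust reachable set is an uncountable intersection, which need not inherit interior cones. We work with its complement instead, and use the disturbance itself to enlarge the holes.

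\subsubsection*{Notations}

We write $|\cdot|$ for Euclidean norms, $\ball(z,\delta)$ for the closed ball and $\vol$ for Lebesgue measure. For a signal $u$, $\|u\|_\infty$ is the essential supremum of the absolute values of its components. Vector fields act as derivations, and $[X,Y]=XY-YX$.

\section{Background: robust reachable sets and Lie brackets}
\label{sec:back}

\subsection{Robust reachable sets as AE propositions}

Let $X_0,\dots,X_{q+p}$ be $C^\infty$ vector fields on $\R^n$, and consider
\begin{equation}\label{eq:sys}
\dot z=g(z,u,w)=X_0(z)+\sum_{i=1}^q u_iX_i(z)+\sum_{j=1}^p w_jX_{q+j}(z).
\end{equation}
The control $u$ and the disturbance $w$ are measurable signals with values in $[-1,1]^q$ and $W=[-1,1]^p$. We allow $p=0$. The solution starting from $z^0$ is $\varphi(t;z^0,u,w)$, and the initial set $\zz^0$ is non-empty and compact. We fix a horizon $T$, a compact set $Z$ containing all trajectories from $\zz^0$ up to time $T+1$, and an open neighbourhood $\Omega$ of $Z$. Our constants may depend on the vector fields, $Z$, $\Omega$ and $T$, but not otherwise on $\zz^0$.

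Let $R_w(t)$ be the set of states reached at time $t$ from $\zz^0$ under the disturbance $w$. The \emph{robust reachable set} is $R(t)=\bigcap_wR_w(t)$. As in the robust ranges of \cite{GP21}, the control may depend on the whole disturbance.

\begin{definition}
For $\delta\ge0$ and $0\le r\le t$, let
\[
R_r^\delta(t)=\bigl\{z \bigm| \forall w,\ \forall u_{|[t-r,t]},\ \exists z^0\in\zz^0,\ \exists u_{|[0,t-r]},\ |z-\varphi(t;z^0,u,w)|\le\delta\bigr\}.
\]
We omit $r$ or $\delta$ when it is zero. An \emph{over-approximation of $R_r(t)$ with tolerance $\delta$} is a set lying between $R_r(t)$ and $R_r^\delta(t)$.
\end{definition}

Thus $R_r(t)\subseteq R(t)\subseteq R^\delta(t)$. For $v=(u,w)$ and $\tilde v=(\tilde u,\tilde w)$, an integration by parts and Gronwall's lemma give the standard estimate
\begin{equation}\label{eq:lip}
|\varphi(t;z^0,v)-\varphi(t;\tilde z^0,\tilde v)|\le C\Bigl(|z^0-\tilde z^0|+\max_{t'\le t}\Bigl|\int_0^{t'}(v-\tilde v)\Bigr|\Bigr).
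\end{equation}
The primitives of admissible signals form a compact set for the uniform norm. Hence $R_w(t)$ is compact, and $\{(t,z)\mid z\in R_r^\delta(t)\}$ is an intersection of closed sets. The volumes below are therefore measurable functions of $t$.

\subsection{Assumptions on the brackets}

For a constant $w\in W$, put $X^w=X_0+\sum_jw_jX_{q+j}$. Let $\mathcal F_k^w$ be the $C^\infty(\Omega)$-module generated by the brackets
\[
[Y_1,[Y_2,\dots,[Y_{l-1},X_i]\dots]],\qquad 1\le l\le k,\quad 1\le i\le q,
\]
where $Y_1,\dots,Y_{l-1}\in\{X^w,X_1,\dots,X_q\}$. We assume that, for some $s\ge1$:
\begin{itemize}
\item[(A1)] for every $w\in W$, $\mathcal F_s^w$ spans $\R^n$ at each point of $\Omega$;
\item[(A2)] for $k<s$, the module $\mathcal F_k^w$ does not depend on $w\in W$.
\end{itemize}
For $k\ge s$, (A1) implies that $\mathcal F_k^w$ consists of all vector fields on $\Omega$. We can thus write $\mathcal F_k$ for every $k$. These modules need not have constant rank.

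Assumption (A1) is the strong accessibility rank condition. For an analytic system without disturbance started from a point, this condition at that point is necessary for $R(t)$ to have non-empty interior \cite{SJ72}. Assumption (A2) is automatic if $p=0$ or $s\le2$.

\begin{example}
Controllable linear systems $\dot z=Az+Bu+Ew$ satisfy both assumptions for every $E$, since $\mathcal F_k$ is generated by the columns of $B,\dots,A^{k-1}B$. So does a Dubins vehicle with uncertain speed, in a wind of any strength $a$:
\[
\dot x=(1+\tfrac12w_3)\cos\theta+aw_1,\qquad \dot y=(1+\tfrac12w_3)\sin\theta+aw_2,\qquad\dot\theta=u .
\]
Here $\mathcal F_2$ is generated by $\partial_\theta$ and $-\sin\theta\,\partial_x+\cos\theta\,\partial_y$, and $s=3$.
\end{example}

\subsection{Paths and signatures}

Let $\g$ be the free nilpotent Lie algebra of step $s$ on generators $e_0,\dots,e_{q+p}$. We view $\g$ and the group $G=\exp\g$ inside the tensor algebra truncated at degree $s$. We give $\g$ a Euclidean norm for which the $e_i$ are orthonormal and different degrees are orthogonal. For $a\in\g$ with homogeneous components $a_1,\dots,a_s$ and for $\tau>0$, let
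\[
a^\tau=\sum_{k=1}^s\tau^kX_{a_k},
\]
where $X_{a_k}$ is the vector field obtained by substituting $X_i$ for $e_i$ in $a_k$.

A \emph{$\tau$-path} is a solution in $\Omega$ of $z'(\sigma)=a(\sigma)^\tau(z(\sigma))$, for an integrable $\g$-valued function $a$ on a compact interval. Its \emph{cost} is $\int|a|$. Its \emph{signature} is the final value in $G$ of the solution of $S'=Sa$ starting from $1$. Concatenating paths multiplies their signatures. We attach to the path a clock $t$, with speed $\tau$ times the coefficient of $e_0$ in $a(\sigma)$. This makes it a path in space-time. After the change of time $t=\tau\sigma$, a trajectory of \eqref{eq:sys} is the $\tau$-path driven by
\[
\ell=e_0+\sum_iu_ie_i+\sum_jw_je_{q+j}.
\]

All the paths that we use have bounded cost and start within $O(\tau)$ of $Z$. We always take $\tau\le\tau_0\le1$, with $\tau_0$ so small that they stay in a fixed compact neighbourhood $Z'\subset\Omega$ of $Z$. We will decrease $\tau_0$ finitely many times.

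\begin{lem}[Chen--Fliess]\label{lem:chen}
Two $\tau$-paths of cost at most $\Gamma$, with the same initial point in space-time and the same signature, end at the same time and within $C_\Gamma\tau^{s+1}$ of each other.
\end{lem}

\begin{proof}
For smooth $\psi$ we have $\psi(z(\sigma))=\psi(z(0))+\int_0^\sigma(a^\tau\psi)(z)$. Iterate this identity $s+1$ times, starting from the coordinate functions. The remainder and the terms of total degree greater than $s$ are $O(\tau^{s+1})$. The other terms add up to
\[
\sum_{k\le s}\ \sum_{i_1,\dots,i_k}\tau^kS_{i_1\dots i_k}\,(X_{i_1}\cdots X_{i_k}\psi)(z(0)),
\]
where the $S_{i_1\dots i_k}$ are the coefficients of the signature. The clock advances by $\tau$ times the coefficient of $e_0$ in the signature.
\end{proof}

\section{Under-approximation by a change of quantifiers}
\label{sec:sound}

\begin{thm}\label{thm:sound}
Assume (A1) and (A2). There are $c,r_0>0$ such that, for $0<r\le r_0$, $\delta\le cr^s$ and $r\le t\le T$,
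\[
R_r^\delta(t)\subseteq R(t).
\]
Thus every over-approximation of $R_r(t)$ with tolerance $\delta$ is an under-approximation of $R(t)$. More generally, $R^\delta_{r+\rho}(t)\subseteq R_\rho(t)$ for $0\le\rho\le r_0$ and $r+\rho\le t\le T$.
\end{thm}

\begin{example}
For $\dot z=u$ and $\zz^0=\{0\}$, we have $R(t)=[-t,t]$ and $R_r^\delta(t)=\{z\mid |z|\le t-2r+\delta\}$. The inclusion holds as soon as $\delta\le2r$.
\end{example}

The reason for the theorem is that, among all the final controls, there is one around which every small error can be corrected. For Section~\ref{sec:prec} we need the exact shape of the set of correctable errors. We therefore introduce a distance adapted to the controls.

\subsection{The control distance}

Let $\cc$ be the ideal of $\g$ generated by $e_1,\dots,e_q$. Let $d_\tau(y,z)$ be the infimum of the costs of $\tau$-paths from $y$ to $z$ driven by $\cc$-valued functions. By (A1), this is the Riemannian distance of the norms
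\[
|v|_{z,\tau}=\min\{|a|\mid a\in\cc,\ a^\tau(z)=v\}.
\]
The dual norm of a covector $\nu$ at $z$ is $|h|$, where $h\in\cc^*$ is the linear form
\begin{equation}\label{eq:h}
h(a)=\langle\nu,a^\tau(z)\rangle .
\end{equation}

\begin{lem}\label{lem:dist}
There is $L\ge1$ with the following properties. Flows may run forward or backward, and controls may take values in $[-2,2]^q$.
\begin{itemize}
\item[(a)] $|v|_{z,\tau}\le L|v|/\tau^s$ for $z\in Z'$.
\item[(b)] The flow of given signals $u,w$, over a time at most $\tau$, multiplies $d_\tau$-lengths by at most $L$.
\item[(c)] Two trajectories of duration $\rho\le\tau$, with the same starting point and the same disturbance, end at $d_\tau$-distance at most $L\rho/\tau$.
\end{itemize}
\end{lem}

\begin{proof}
By (A1) and compactness, $|h|\ge\tau^s|\nu|/L$ on $Z'$. This is the dual form of (a).

Let $z(\sigma)$ be a trajectory, and let $\nu(\sigma)$ be a covector transported by the flow. Define $h(\sigma)$ by \eqref{eq:h}. Then $h'(a)=\langle\nu,[\ell^\tau,a^\tau](z)\rangle$. We have $[\ell^\tau,a^\tau]=[\ell,a]^\tau+O(\tau^{s+1}|a|)$ and $[\ell,a]\in\cc$. Using $\tau^s|\nu|\le L|h|$, we get
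\begin{equation}\label{eq:adj}
h'=h\circ\ad\ell+O(\tau|h|).
\end{equation}
By Gronwall's lemma, the values of $|h|$ at any two points of $[0,1]$ are within a constant factor. This is the dual form of (b).

For (c), interpolate linearly between the two controls. The derivative of the end point is an integral, over a time $\rho$, of bounded combinations of $X_1,\dots,X_q$ transported by the flow. We conclude by (b) and $|X_i|_{z,\tau}\le1/\tau$, after increasing $L$.
\end{proof}

\subsection{Correcting errors under an arbitrary disturbance}

Let $\g'\subseteq\g$ be the free nilpotent algebra on $e_0,\dots,e_q$. Let $\cc'$ be the ideal of $\g'$ generated by $e_1,\dots,e_q$.

\begin{lem}\label{lem:univ}
For $\mu\in(0,1]$, there are a piecewise constant $\omega:[0,1]\to[-\mu/2,\mu/2]^q$ and $\gamma>0$ such that every solution $f:[0,1]\to(\cc')^*$ of $f'=f\circ\ad(e_0+\sum_i\omega_ie_i)$ satisfies
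\[
\bigl\|(f(e_i))_{1\le i\le q}\bigr\|_{L^2}\ge\gamma|f(1)| .
\]
\end{lem}

\begin{proof}
Consider piecewise constant inputs $\omega$ of any duration, with values in $[-\mu/2,\mu/2]^q$. Let $S(\sigma)$ be the signature up to $\sigma$, and $S_\omega$ its final value. Let $\mathcal V(\omega)\subseteq\cc'$ be the span of the $\Ad_{S(\sigma)}e_i$, for all $\sigma$ and $1\le i\le q$. Let $\mathcal V$ be the sum of all the $\mathcal V(\omega)$. For a concatenation,
\[
\mathcal V(\omega\tilde\omega)=\mathcal V(\omega)+\Ad_{S_\omega}\mathcal V(\tilde\omega).
\]
Hence $\Ad_{S_\omega}\mathcal V\subseteq\mathcal V$, with equality by dimension. Differentiating with respect to the duration of a constant input shows that $\mathcal V$ is stable under $\ad e_0,\dots,\ad e_q$. As $\mathcal V$ contains $e_1,\dots,e_q$, it equals $\cc'$.

Choose $\omega$ with $\mathcal V(\omega)$ of maximal dimension. Then $\mathcal V(\omega)$ contains every $\Ad_{S_\omega}\mathcal V(\tilde\omega)$, so it contains $\Ad_{S_\omega}\mathcal V=\cc'$. Rescaling time acts by a dilation $e_i\mapsto\lambda e_i$, so we may assume that $\omega$ has duration $1$. Finally, $f(\sigma)=f(0)\circ\Ad_{S(\sigma)}$. The left-hand side of the inequality is thus a norm on the finite-dimensional space of solutions.
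\end{proof}

\begin{prop}\label{prop:key}
For $\mu\in(0,1]$, there is $\eta_\mu\in(0,1]$ such that the following holds for $\tau\le\tau_0$. Every disturbance $w$ on $[0,\tau]$ admits a control $u_w$, with $\|u_w\|_\infty\le\mu$, such that for all $y\in Z$,
\[
d_\tau\bigl(z,\varphi(\tau;y,u_w,w)\bigr)<\eta_\mu\quad\Longrightarrow\quad\exists u,\ \|u\|_\infty\le\mu,\ z=\varphi(\tau;y,u,w).
\]
On the Euclidean ball of radius $\eta_\mu\tau^s/(2L)$ around $\varphi(\tau;y,u_w,w)$, the control $u\in L^\infty$ can be chosen continuously in $z$.
\end{prop}

\begin{proof}
We rescale time to $[0,1]$.

\emph{Step 1: use of (A2).} For $\bar w\in W$, let $\pi_{\bar w}:\g'\to\g$ be the morphism that fixes $e_1,\dots,e_q$ and sends $e_0$ to $e_0+\sum_j\bar w_je_{q+j}$. It maps $\cc'$ into $\cc$. We claim that there is $c_0>0$ such that all forms \eqref{eq:h} with $z\in Z'$ satisfy
\begin{equation}\label{eq:frozen}
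|h\circ\pi_{\bar w}|\ge c_0|h|\qquad(\bar w\in W),
\end{equation}
where the norm on the left is that of $(\cc')^*$.

By (A2), bracketing with any $X^w$, or with $X_1,\dots,X_q$, maps $\mathcal F_k$ into $\mathcal F_{k+1}$. Taking differences, the same holds for all of $X_0,\dots,X_{q+p}$. So if $a\in\cc$ is homogeneous of degree $k$, then $X_a\in\mathcal F_k=\mathcal F_k^{\bar w}$. On $Z'$, the field $X_a$ is thus a combination, with bounded coefficients, of fields $X_{\pi_{\bar w}b}$ with $b\in\cc'$ of degree $l\le k$. Since $\tau^k\le\tau^l$, this proves \eqref{eq:frozen} with a constant depending on $\bar w$. As $\pi_{\bar w}$ is continuous in $\bar w$, half this constant works near $\bar w$. Compactness of $W$ gives $c_0$.

\emph{Step 2: nearly constant disturbances.} Say that $w$ is \emph{$\varepsilon$-flat} if there is $\bar w\in W$ with $|\int_0^\sigma(w-\bar w)|\le\varepsilon$ for all $\sigma\in[0,1]$. Suppose that this holds, that $\tau\le\varepsilon$, and that $\|u-\omega\|_\infty\le\varepsilon$, with $\omega$ from Lemma~\ref{lem:univ}. Let $h(\sigma)$ be as in \eqref{eq:adj}. Put $\bar\ell=\pi_{\bar w}(e_0+\sum_i\omega_ie_i)$, and let $\bar h$ solve $\bar h'=\bar h\circ\ad\bar\ell$ with $\bar h(1)=h(1)$. Then
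\[
(h-\bar h)'=(h-\bar h)\circ\ad\ell+\bar h\circ\ad(\ell-\bar\ell)+O(\tau|h|).
\]
The primitive of $\ell-\bar\ell$ is $O(\varepsilon)$. Integrating the second term by parts and applying Gronwall's lemma, we get $|h-\bar h|\le C\varepsilon|h(1)|$ on $[0,1]$.

Lemma~\ref{lem:univ} applies to $f=\bar h\circ\pi_{\bar w}$, and $|f(1)|\ge c_0|h(1)|$ by \eqref{eq:frozen}. We can therefore fix $\varepsilon\in(0,\mu/2]$ so small that
\begin{equation}\label{eq:obs0}
\bigl\|(h(e_i))_{1\le i\le q}\bigr\|_{L^2}\ge\tfrac12\gamma c_0|h(1)|.
\end{equation}
From now on $\tau_0\le\varepsilon$.

\emph{Step 3: arbitrary disturbances.} Fix an integer $N\ge\max(2,4\sqrt p/\varepsilon)$. Let $w^{(l)}$ be obtained by averaging $w$ on each interval of the regular partition of mesh $N^{-l}$. The differences $w^{(l+1)}-w^{(l)}$ are orthogonal in $L^2$, and their squared norms sum to at most $p$. Hence, for some $l\le l_0=\lceil4p/\varepsilon^2\rceil$ and some interval $J$ of the $l$-th partition, the mean of $|w^{(l+1)}-w^{(l)}|^2$ over $J$ is at most $\varepsilon^2/4$.

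Rescale $J$ to $[0,1]$, and let $\bar w$ be the mean of $w$ on $J$. The primitive of $w-w^{(l+1)}$ is bounded by $2\sqrt p/N\le\varepsilon/2$, and that of $w^{(l+1)}-\bar w$ by $\varepsilon/2$. So the rescaled disturbance is $\varepsilon$-flat.

Let $u_w$ be $\omega$ rescaled to $J$, and zero outside $J$. Let $\|u-u_w\|_\infty\le\varepsilon$. We apply \eqref{eq:obs0} on $J$, at the scale $\lambda\tau$ with $\lambda=N^{-l}$. Passing to this scale multiplies $h(e_i)$ by $\lambda$, and $|h|$ by at least $\lambda^s$. With Lemma~\ref{lem:dist}(b) we obtain, at the scale $\tau$,
\begin{equation}\label{eq:obs}
\bigl\|(h(e_i))_{1\le i\le q}\bigr\|_{L^2}\ge c_1|h(1)|,\qquad c_1=\frac{\gamma c_0}{2L}N^{-sl_0}.
\end{equation}

\emph{Step 4: lifting paths.} Let $E(u)=\varphi(\tau;y,u,w)$, which is a smooth function of $u\in L^\infty$. Let $A=DE(u)$, with $\|u-u_w\|_\infty<\varepsilon$. Its $L^2$-adjoint is $A^*\nu=(h(\cdot)(e_i))_i$, where $h$ corresponds to the final covector $\nu$. By \eqref{eq:obs}, $AA^*$ is invertible. For a vector $v$ and $\nu=(AA^*)^{-1}v$,
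\[
c_1^2|h(1)|^2\le\|A^*\nu\|_{L^2}^2=\langle\nu,v\rangle\le|h(1)|\,|v|_{E(u),\tau}.
\]
Hence $\|A^*\nu\|_\infty\le L|h(1)|\le Lc_1^{-2}|v|_{E(u),\tau}$.

Put $\eta_\mu=\min(1,\varepsilon c_1^2/L)$. Let $\zeta(\theta)$ be a smooth path from $E(u_w)$ to $z$, of $d_\tau$-length less than $\eta_\mu$. Consider in $L^\infty$ the equation
\[
\frac{du}{d\theta}=A^*(AA^*)^{-1}\zeta'(\theta),\qquad u(0)=u_w .
\]
Its right-hand side is locally Lipschitz in $u$, and its solution satisfies $E(u(\theta))=\zeta(\theta)$. By the bound above, the solution has length less than $\varepsilon$. It therefore exists up to the end of $\zeta$, and $\|u\|_\infty\le\mu/2+\varepsilon\le\mu$.

On the Euclidean ball of the statement, Lemma~\ref{lem:dist}(a) lets us take for $\zeta$ the straight segment. The solution then depends continuously on $z$.
\end{proof}

Except in Section~\ref{sec:cancel}, we take $\mu=1$. We put $\eta=\eta_1$ and $c=\eta/(8L^3)$.

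\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Let $z\in R^\delta_{r+\rho}(t)$. Fix $w$ and a control on $[t-\rho,t]$. Let $x$ be the state at time $t-\rho$ that they lead to $z$. We must show that $x\in R_w(t-\rho)$.

On $[t-\rho-r,t-\rho]$, choose the control $u_w$ of Proposition~\ref{prop:key}, with $\tau=r$. By definition of $R^\delta_{r+\rho}(t)$, these controls lead some $y\in R_w(t-\rho-r)$ to within $\delta$ of $z$. For $r_0$ small, the backward flow over a time $\rho$ is $2$-Lipschitz. So at time $t-\rho$, the trajectory of $y$ is within $2\delta\le\eta r^s/(2L)$ of $x$. By Proposition~\ref{prop:key}, $x$ is reachable from $y$.
\end{proof}

\section{Precision: convergence in volume}
\label{sec:prec}

By Theorem~\ref{thm:sound}, computations with tolerance $\delta$ leave undecided only states of $R^\delta(t)\setminus R_r(t)$. We now bound the volume of this set, decreasing $r_0$ if necessary.

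\subsection{General disturbances}

\begin{thm}\label{thm:main}
Assume (A1) and (A2). There are $C$ and $\alpha\in(0,1]$ such that, for $0<r\le r_0$ and $\delta\le cr^s$,
\[
\int_r^T\vol\bigl(R^\delta(t)\setminus R_r(t)\bigr)\,dt\le Cr^\alpha .
\]
For $r=(\delta/c)^{1/s}$, this is $O(\delta^{\alpha/s})$.
\end{thm}

Let $\mathcal E=\{(t,z)\mid r\le t\le T,\ z\in R^\delta(t)\setminus R_r(t)\}$. We first find a hole in $\mathcal E$ near each of its points, at every scale $\tau\ge r$. Going backward in time, one state missed by $R_w$ yields a whole $d_\tau$-ball of such states. This ball may be very thin in the directions in which the disturbance acts. Going forward again for a shorter time, under all possible disturbances, spreads it in these directions.

We use Krener's theorem \cite{Kre74}. It states that if the Lie algebra generated by a family of smooth vector fields spans the tangent space at a point, then for each $\lambda>0$ the set reached from that point by their forward flows, in total time at most $\lambda$, has non-empty interior.

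\begin{lem}\label{lem:hole}
There is a non-empty open set $\mathcal O\subset G$, independent of $r$, $\delta$ and $\zz^0$, with the following property. Let $\Gamma>0$, and let $r\le\tau\le\tau_0$, where $\tau_0$ may depend on $\Gamma$. Every $(t,z)\in\mathcal E$ with $t\ge2\tau$ is the end of a trajectory of duration at most $2\tau$, starting at a point $P'$ of space-time, such that no $\tau$-path from $P'$ with cost at most $\Gamma$ and signature in $\mathcal O$ ends in $\mathcal E$.
\end{lem}

\begin{proof}
Put $\beta=\eta/(8L^2)=Lc$ and $\lambda=4\beta/L$. Let $\mathfrak d$ be the subalgebra generated by $e_0,e_{q+1},\dots,e_{q+p}$. Consider the signatures of the functions $e_0+\sum_jw'_j(\sigma)e_{q+j}$ on intervals of length at most $\lambda$, where $w'$ takes values in $W$. By Krener's theorem, they contain a non-empty open subset $\mathcal S$ of the group $\exp\mathfrak d$. Sending $e_1,\dots,e_q$ to zero defines a retraction of $\g$ onto $\mathfrak d$ with kernel $\cc$. So $(S,a)\mapsto S\exp a$ is a homeomorphism from $\exp\mathfrak d\times\cc$ to $G$, and
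\[
\mathcal O=\{S\exp a\mid S\in\mathcal S,\ a\in\cc,\ |a|<\beta\}
\]
is open.

\emph{Going backward.} As $z\notin R_r(t)$, there are $w$ and a control on $[t-r,t]$ such that the state $x$ that they lead to $z$ is not in $R_w(t-r)$. Let $t'=t-r-\tau\ge0$. Let $y$ be the state at time $t'$ that is led to $x$ by $w$ and by the control $u_w$ of the interval $[t',t-r]$. We take $P'=(t',y)$. Then
\begin{equation}\label{eq:deep}
d_\tau(y,R_w(t'))\ge\eta/L .
\end{equation}
Indeed, by Lemma~\ref{lem:dist}(b), a closer point of $R_w(t')$ would be led to $d_\tau$-distance less than $\eta$ from $x$. Proposition~\ref{prop:key} would then give $x\in R_w(t-r)$.

\emph{Going forward.} Let $S\exp a\in\mathcal O$. Then $S$ is the signature of a trajectory with zero control and some disturbance $w'$, on an interval $[t',t'']$ of length at most $\lambda\tau$. Let $\Psi$ be the corresponding flow. Let $\tilde w$ equal $w$ before $t'$ and $w'$ after $t'$.

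By Lemma~\ref{lem:dist}(c), each point of $R_{\tilde w}(t'')$ is at $d_\tau$-distance at most $L\lambda=4\beta$ from $\Psi(R_w(t'))$. By \eqref{eq:deep} and Lemma~\ref{lem:dist}(b), the latter set is at distance at least $\eta/L^2=8\beta$ from $\Psi(y)$. Hence
\[
d_\tau\bigl(\Psi(y),R_{\tilde w}(t'')\bigr)\ge4\beta .
\]

Now follow this trajectory from $P'$, and then the field $a^\tau$ for a unit of the parameter $\sigma$. This $\tau$-path has bounded cost and signature $S\exp a$. It ends at time $t''$, within $d_\tau$-distance $\beta$ of $\Psi(y)$. Consider any other $\tau$-path from $P'$ with this signature and with cost at most $\Gamma$. By Lemmas~\ref{lem:chen} and~\ref{lem:dist}(a), it ends at a point $(t'',z'')$ with
\[
d_\tau(z'',\Psi(y))\le\beta+O(\tau)\le2\beta .
\]
So $z''$ is at $d_\tau$-distance at least $2\beta$ from $R_{\tilde w}(t'')$. But each point of $R^\delta(t'')$ is at distance at most $L\delta/\tau^s\le\beta$ from that set. Thus $(t'',z'')\notin\mathcal E$.
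\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\mathcal E$ is not empty. Let $D_\tau$ be the distance in space-time defined as the infimum of the costs of all $\tau$-paths. It is Riemannian by (A1). Dividing each component $a_k$ by $\Lambda^k$ shows that
\begin{equation}\label{eq:scale}
D_{\Lambda\tau}\le D_\tau/\Lambda\qquad(\Lambda\ge1).
\end{equation}
The open sets $\mathcal N(\tau)=\{P\mid D_\tau(P,\mathcal E)<1\}$ thus increase with $\tau$. They contain $\mathcal E$ and lie within $O(\tau)$ of $[0,T]\times Z$. Let $b(\tau)$ be their volume in space-time.

\emph{Finitely many maps reach all the holes.} Let $\tau\ge r$, and let $P\in\mathcal N(\tau)$ have time coordinate at least $3\tau$. A $\tau$-path of cost less than $1$ joins $P$ to a point of $\mathcal E$, whose time is at least $2\tau$. Let $P'$ be given by Lemma~\ref{lem:hole} for that point. Concatenation gives a $\tau$-path from $P'$ to $P$ of cost at most $\Gamma_0=1+2\sqrt{1+q+p}$. Its signature $S_P$ lies in a compact set $\mathcal K\subset G$ that depends only on $\Gamma_0$ and $\g$.

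For each $S\in\mathcal K$ there is $Q\in G$ with $SQ\in\mathcal O$. By continuity of the product and compactness of $\mathcal K$, there are $Q_1,\dots,Q_M\in G$ and $\kappa\in(0,1)$ with the following property. For each $S\in\mathcal K$, there is $j$ such that $SQ_jS'\in\mathcal O$ for every signature $S'$ of cost at most $\kappa$.

Put $\Gamma_1=\max_j|\log Q_j|$, and take $\Gamma=\Gamma_0+\Gamma_1+1$ in Lemma~\ref{lem:hole}. Let $F_j(P)$ be the end of the $\tau$-path from $P$ driven by the constant $\log Q_j$ on $[0,1]$. For the index $j$ associated with $S_P$, we have
\[
\kappa\le D_\tau(F_j(P),\mathcal E)<1+\Gamma_1 .
\]
The upper bound is the triangle inequality. If the lower bound failed, we could go from $P'$ to $P$, then to $F_j(P)$, and then to $\mathcal E$. This path would have cost at most $\Gamma$ and signature $S_PQ_jS'\in\mathcal O$, contrary to Lemma~\ref{lem:hole}.

\emph{Counting volumes.} Let $\Lambda=\max(2,1/\kappa,1+\Gamma_1)$ and $r\le\tau\le\tau_0/\Lambda$. By \eqref{eq:scale}, the two bounds give
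\[
F_j(P)\in\mathcal N(\Lambda\tau)\setminus\mathcal N(\tau/\Lambda).
\]
Each $F_j$ is the time-one flow of a field with $C^1$ norm $O(\tau)$. It is thus injective, with Jacobian at least $1/2$. The points of $\mathcal N(\tau)$ with time less than $3\tau$ have volume $O(\tau)$. Therefore
\[
b(\tau/\Lambda)\le b(\tau)\le2M\bigl(b(\Lambda\tau)-b(\tau/\Lambda)\bigr)+C\tau .
\]
With $\vartheta=2M/(2M+1)$, this gives $b(\tau/\Lambda)\le\vartheta\,b(\Lambda\tau)+C\tau$.

Apply this to $\tau=\Lambda^{2i}r$ for $0\le i<m$, where $m$ is the least integer with $\Lambda^{2m}r>\tau_0/\Lambda$. Since $\vartheta\Lambda^2>2$, and since $\Lambda^{2m}r$ and $b$ are bounded,
\[
\vol\mathcal E\le b(r/\Lambda)\le C\vartheta^m+Cr\sum_{i<m}(\vartheta\Lambda^2)^i\le C'\vartheta^m .
\]
This is $O(r^\alpha)$ with $\alpha=\log(1/\vartheta)/(2\log\Lambda)$.
\end{proof}

\subsection{Disturbances that can be cancelled}
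\label{sec:cancel}

We obtain the optimal order under one more assumption, which holds trivially when $p=0$:
\begin{itemize}
\item[(A3)] there are $\mu\in(0,1]$ and continuous functions $B_{ij}$ on $\Omega$ such that $X_{q+j}=\sum_{i=1}^qB_{ij}X_i$ for all $j$, and $\sum_j|B_{ij}|\le1-\mu$ for all $i$.
\end{itemize}
Let $\Phi_\tau$ be the flow over a time $\tau$ with zero disturbance, under the control given by Proposition~\ref{prop:key} for this $\mu$ and for $w=0$.

\begin{thm}\label{thm:sharp}
Under (A1), (A2) and (A3), Theorem~\ref{thm:main} holds with $\alpha=1$. Moreover, there is $\Lambda$ such that, for $\tau=\Lambda r$, $\delta\le cr^s$ and $0\le t\le T$,
\begin{equation}\label{eq:push}
\Phi_\tau(R^\delta(t))+\ball(0,\delta)\subseteq R(t+\tau),
\end{equation}
and $\int_\tau^T\vol\bigl(R^\delta(t)\setminus\Phi_\tau(R(t-\tau))\bigr)\,dt\le Cr$.
\end{thm}

\begin{proof}
An undisturbed trajectory with $\|u\|_\infty\le\mu$ can be followed under any disturbance $w$, by using the admissible control $u-Bw$. So Proposition~\ref{prop:key} gives, for every $w$,
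\begin{equation}\label{eq:cancel}
y\in R_w(t),\quad d_\tau(x,\Phi_\tau(y))<\eta_\mu\quad\Longrightarrow\quad x\in R_w(t+\tau).
\end{equation}
Fix $\Lambda>3L/\eta_\mu$. Let $x$ belong to the left-hand side of \eqref{eq:push}. For every $w$, $x$ is within $3\delta$ of $\Phi_\tau(R_w(t))$, because $\Phi_\tau$ is $2$-Lipschitz. As $3L\delta/\tau^s<\eta_\mu$, \eqref{eq:cancel} proves \eqref{eq:push}.

Let $\Psi_r$ be the flow of $X_0$ over a time $r$. We claim that, for $t\ge r+\tau$,
\begin{equation}\label{eq:pull}
\Psi_r\Phi_\tau\bigl(R(t-r-\tau)\bigr)\subseteq R_r(t).
\end{equation}
Let $y\in R(t-r-\tau)$ and $z=\Psi_r\Phi_\tau(y)$. Fix $w$ and a control $u$ on $[t-r,t]$, and let $x$ be the state that they lead to $z$. The trajectory from $x$ to $z$ is also an undisturbed one, with control $u+Bw\in[-2,2]^q$. Lemma~\ref{lem:dist}(c), applied backward from $z$, gives $d_\tau(x,\Phi_\tau(y))\le L/\Lambda<\eta_\mu$. By \eqref{eq:cancel}, $x\in R_w(t-r)$. This proves \eqref{eq:pull}.

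Let $V(t)=\vol R(t)\le\vol Z$. The maps $\Phi_\tau$ and $\Psi_r$ are injective, with Jacobians $1+O(r)$. So \eqref{eq:push} and \eqref{eq:pull} give
\[
\vol\bigl(R^\delta(t)\setminus R_r(t)\bigr)\le V(t+\tau)-V(t-r-\tau)+Cr .
\]
The integral of $V(t+\tau)-V(t-r-\tau)$ over $[r+\tau,T]$ telescopes, and is at most $(2\tau+r)\vol Z$. The times before $r+\tau$ contribute $O(r)$. The last assertion follows in the same way from $\vol\Phi_\tau(R(t-\tau))\ge V(t-\tau)-Cr$.
\end{proof}

In this case no quantifier needs to be changed. One over-approximates $R(t-\tau)$ with tolerance $\delta$, and encloses the image of the result under $\Phi_\tau$ with error at most $\delta$. The whole enclosure is an under-approximation of $R(t)$.

\section{Application to discrete-time reachability}
\label{sec:disc}

We now consider, for $k<K$ with $K\Delta\le T$, the system
\begin{equation}\label{eq:euler}
z^{k+1}=z^k+\Delta\,g(z^k,u^k,w^k).
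\end{equation}
Its robust reachable set is
\[
R_\Delta^k=\{z\mid\forall w^0,\dots,w^{k-1},\ \exists z^0\in\zz^0,\ \exists u^0,\dots,u^{k-1},\ z^k=z\}.
\]

Algorithm~\ref{alg} bounds this set from both sides by simulation. At a time $t\ge r$, we split a control into its part $u'$ on $[0,t-r]$ and its part $u''$ on $[t-r,t]$. By \eqref{eq:lip}, we can choose finite sets of samples for $z^0$, $u'$, $u''$ and $w$, and a numerical evaluation $\hat\varphi$, with the following property. Rounding each argument separately to a sample (samples being left unchanged) and replacing $\varphi$ by $\hat\varphi$ changes the state at time $t$ by at most $\delta$. For $t<r$ we do the same without splitting the control.

\begin{algorithm}
\caption{Under and over-approximation from simulations}
\label{alg}
\begin{algorithmic}
\REQUIRE a tolerance $\delta$; unions and intersections range over samples
\STATE $r:=(3\delta/c)^{1/s}$
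\FOR{$k$ from $0$ to $K-1$, with $t=k\Delta$}
\STATE $O^k:=\bigcap_{w}\ \bigcup_{z^0,u}\ \ball(\hat\varphi(t;z^0,u,w),2\delta)$
\STATE $I^k:=\bigcap_{w,u''}\ \bigcup_{z^0,u'}\ \ball(\hat\varphi(t;z^0,u'u'',w),\delta)$ if $t\ge r$, and $I^k:=\emptyset$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:disc}
Assume (A1) and (A2). There are $\delta_0,C_1,C>0$, independent of $K$ and $\Delta$, such that for $\delta\le\delta_0$ and $\Delta\le\delta/C_1$,
\[
I^k\subseteq R_\Delta^k\subseteq O^k,\qquad I^k\subseteq R(k\Delta)\subseteq O^k,\qquad\Delta\sum_{k<K}\vol(O^k\setminus I^k)\le C\delta^{\alpha/s}.
\]
Here $\alpha$ is the exponent of Theorem~\ref{thm:main}, and $\alpha=1$ under (A3).
\end{thm}

\begin{proof}
The choice of the samples gives
\[
R^\delta(k\Delta)\subseteq O^k\subseteq R^{3\delta}(k\Delta),\qquad R_r(k\Delta)\subseteq I^k\subseteq R_r^{2\delta}(k\Delta)\quad(k\Delta\ge r).
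\]
With Theorem~\ref{thm:sound}, this proves the inclusions for $R(k\Delta)$.

Let $\psi(z^0,u,w)$ be the state $z^k$ of \eqref{eq:euler} when the inputs are the means of $u$ and $w$ over each step. It is continuous in $u\in L^\infty$. By \eqref{eq:lip} and the usual error bound for Euler's method, $|\psi-\varphi(k\Delta;\cdot)|\le C_1\Delta\le\delta$ for a suitable $C_1$. Hence $R_\Delta^k\subseteq R^\delta(k\Delta)\subseteq O^k$.

For the other inclusion we absorb this error by a fixed point argument, in the spirit of \cite{GP21}. Let $z\in I^k$, and view a sequence of disturbances as a piecewise constant signal $w$. Take $u''=u_w$. There are $z^0$ and $u'$ whose trajectory ends within $2\delta$ of $z$. As $3\delta=cr^s$, Proposition~\ref{prop:key} gives controls $u_\zeta$, continuous in $\zeta\in\ball(z,\delta)$, with $\varphi(k\Delta;z^0,u_\zeta,w)=\zeta$. The continuous map
\[
\zeta\mapsto z+\zeta-\psi(z^0,u_\zeta,w)
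\]
sends $\ball(z,\delta)$ to itself. By Brouwer's theorem it has a fixed point, at which $\psi=z$. So $z\in R_\Delta^k$.

Finally, take $C_1\ge1$ larger than all velocities on $Z$, and note that $\Delta\le\delta\le r$. Let $k\Delta\ge3r$ and $t\in[k\Delta,(k+1)\Delta]$. Trajectories move by at most $\delta$ between $k\Delta$ and $t$, and $[t-3r,t]$ contains $[k\Delta-2r,k\Delta]$. Therefore $O^k\subseteq R^{4\delta}(t)$, and
\[
R_{3r}(t)\subseteq R_{2r}^\delta(k\Delta)\subseteq R_r(k\Delta)\subseteq I^k,
\]
where the middle inclusion is Theorem~\ref{thm:sound} with $\rho=r$. So the sum over these $k$ is at most $\int_{3r}^T\vol(R^{4\delta}(t)\setminus R_{3r}(t))\,dt$. Since $4\delta\le c(3r)^s$, Theorem~\ref{thm:main} or~\ref{thm:sharp} bounds this integral. The steps with $k\Delta<3r$ contribute $O(r)$.
\end{proof}

\subsubsection*{Discussion}

Sampling an AE proposition gives in general neither an under nor an over-approximation, as noted in \cite[Remark~4]{GP23}. Algorithm~\ref{alg} obtains both from the same simulations. It does not require $I^k$ to be non-empty at earlier steps, and it does not differentiate the iterated map.

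Plain enumeration of the samples is exponential in $1/\delta$. However, the proof only uses the inclusions in its first display, so any method with a guaranteed tolerance can replace the enumeration. Without disturbances, Euler schemes on grids achieve tolerance $\delta$ at a cost polynomial in $1/\delta$ in fixed dimension, see for instance \cite{RW23}. Theorem~\ref{thm:sharp} then gives under and over-approximations of $R(t)$ with integrated volume gap $\varepsilon$, at a cost polynomial in $1/\varepsilon$.

\section{Examples: limits of the results}
\label{sec:ex}

Each example below has two initial sets. Every trajectory from one of them stays within $\delta$ of a trajectory from the other, with the same signals. A method that knows the trajectories only within $\delta$ must return approximations that are valid for both. Its gap therefore contains the difference of the two robust reachable sets.

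\paragraph*{The exponent $1/s$ is optimal.}
Let the state be $(y,x)\in\R\times\R^s$. Put $Ax=(0,x_1,\dots,x_{s-1})$, $b=(1,0,\dots,0)$ and $v_i=1+u_i\in[0,2]$. Consider the undisturbed system
\[
\dot y=v_1+v_2,\qquad\dot x=(v_1+v_2)Ax+(v_1-v_2)b .
\]
The module $\mathcal F_k$ is generated by $(1,Ax)$ and the $(0,A^lb)$ with $l<k$. So (A1) holds with brackets of length $s$. Let $1/\delta$ be an integer. The first initial set is $\{0\}\times[0,1]^s$, and the second is its subset where $x_s\in\delta\mathbb Z$. The dynamics commute with translations of $x_s$.

The change of variables $\xi=e^{-yA}x$ preserves volume, and $\dot\xi=(v_1-v_2)e^{-yA}b$. Since $|v_1-v_2|\le\dot y$, we have $|\xi_s(t)-\xi_s(0)|\le y^s/s!$. From the first initial set, controls with $v_1=v_2$ reach every point with $0\le y\le4t$ and $\xi\in[0,1]^s$. From the second, no point with $y^s\le\delta/4$ and $\operatorname{dist}(\xi_s,\delta\mathbb Z)>\delta/4$ is reached. So at every time $t\ge1/4$, the gap is at least $\frac12(\delta/4)^{1/s}$.

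\paragraph*{The integration over time is needed.}
The scalar system $\dot z=u+w/2$ satisfies (A1), (A2) and (A3). From $\{-1,1\}$ we get $R(1)=[-3/2,3/2]$. From $\{-1-\delta,1+\delta\}$, the set $R_w(1)$ misses the point $\frac12\int_0^1w$, so $R(1)$ misses $[-1/2,1/2]$. The gap at time $1$ is at least $1$ for every $\delta>0$.

\paragraph*{Assumption (A2) cannot be dropped.}
Consider
\[
\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_2+w_1x_1+w_2 .
\]
Assumption (A1) holds with $s=3$. But $\mathcal F_2^w$ is generated by $\partial_1$ and $\partial_2+w_1\partial_3$, so (A2) fails. The first initial set is $[-5,5]^3$. The second is obtained by removing the slab $|x_3|<\delta$.

Let $0<t\le1$. Integrating backward with $u=0$ shows that $R(t)\supseteq[-1,1]^3$ for the first set. Now take $w_1(t)=t$, so that $\frac{d}{dt}(x_3-tx_2)=w_2$. For a target with $|x_3-tx_2|\le t$, a suitable constant $w_2$ forces $x_3(0)=0$. No such target is robustly reachable from the second set. The integrated gap thus does not tend to zero with $\delta$.

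\section{Conclusion and future work}

Under (A1) and (A2), a change of quantifiers turns over-approximations with a guaranteed tolerance into under-approximations of robust reachable sets. The two converge at a polynomial rate in time-integrated volume, and at the optimal rate under (A3).

The results rely on the controls, so they do not cover systems without inputs, such as the benchmarks of \cite{GP21}. For a discrete-time system with a fixed step, they apply only to tolerances above a multiple of that step. We have not implemented the method. The constant $c$ given by our proof is very conservative, and an implementation should validate a better one for the system at hand. We do not know whether $\alpha=1$ holds without (A3), nor whether the exponent $1/s$ can be improved when the initial set is a point or a box.

\end{document}
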